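# When Is Grokking Exact? Learning All of Modular Addition from $p^{1+\alpha}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamadi et al. (2024) proved that two-layer quadratic networks with large $\ell_\infty$-normalized margin learn addition modulo $p$ to small error from $\tilde O(p^{5/3})$ samples. We show that, for prime $p$ and any fixed $\alpha>0$, only $p^{1+\alpha}$ samples are needed for every network of nearly maximal margin to classify *all* $p^2$ inputs correctly. This fails for $p^{1+o(1)}$ samples at any fixed tolerance in the margin. Under the weaker margin assumption of Mohamadi et al., we show that the worst-case error is $\Theta(\min\{1,p\log p/n\})$ from $n\le p^2$ samples. Both upper bounds hold at every width. We also address their conjecture on the classification error of permutation-equivariant kernel methods. Kernel regression has vanishing accuracy from $o(p^2)$ samples, while an unrestricted choice of coefficients gives a counterexample. Thus, for $p^{1+\alpha}\le n=o(p^2)$, passing from kernel regression to margin maximization takes the accuracy from $o(1)$ to exactly one.

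## 1 Introduction

A network trained on part of a modular addition table can fit its training data long before it predicts the other entries. Power et al. (2022) named this behavior grokking. One explanation is that training first follows a kernel predictor and later approaches a maximum-margin solution (Lyu et al., 2024; Kumar et al., 2024).

Mohamadi et al. (2024) established a separation between these two regimes for modular addition. In their classification setting, equivariant kernel methods need $\Omega(p^2)$ samples to achieve small square loss. In contrast, quadratic networks of width $\Theta(p)$ and $\ell_\infty$-normalized margin $\Omega(p)$ have classification error $\tilde O(\sqrt{p^{5/3}/n})$ (their Theorems 4.3 and 4.5). We know of no better bound for this class of networks. Two questions remain:

1. **How much data does margin maximization need, and does it recover the entire table?** Grokking often ends at perfect accuracy, whereas the bound above permits about $p^{11/6}$ mistakes even at $n=p^2$.
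2. **Do kernel methods actually misclassify?** Large square loss is compatible with perfect accuracy. Mohamadi et al. conjectured that equivariance also yields a lower bound on classification error.

**Our Contributions.** We study the same task, architecture and norm.

1. Our main result is that, for prime $p$, every network of nearly maximal margin has **zero population error** from $p^{1+\alpha}$ samples (Theorem 3.5). We also determine its weights and its margin asymptotically. The factor $p^\alpha$ cannot be replaced by $p^{o(1)}$ (Proposition 3.8).
2. For any modulus, margin within a constant factor of the maximum gives error **$O(p\log p/n)$**. This rate is tight, including the logarithm (Theorem 3.9).
3. Equivariant kernel regression has **accuracy $o(1)$** when $n=o(p^2)$ (Theorem 3.2). Invariant kernels have constant error under every loss (Proposition 3.3). Without a restriction on the kernel or the coefficients, the conjectured lower bound is false (Proposition 3.4).

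## 2 Preliminaries and Setup

**Notations.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|$ be the distance from $x\in\mathbb T$ to $0$. Expectations over finite sets are uniform, and $\bar q$ is the mean of a function $q$. Unless a dependence is indicated, $C$ is a large absolute constant. The *square wave* $s(x)$ equals $1$ if $\|x\|\le1/4$ and $-1$ otherwise.

**Setup.** The training inputs $x_i=(a_i,b_i)$, $i\le n$, are independent and uniform in $\mathbb Z_p^2$, with labels $y_i=a_i+b_i$. For a score function $F:\mathbb Z_p^3\to\mathbb R$, define
$$
\operatorname{mar}_F(a,b)=F(a,b,a+b)-\max_{c\ne a+b}F(a,b,c),\qquad L_0(F)=\Pr_{a,b}[\operatorname{mar}_F(a,b)\le0].
$$

The model is $V(W(e_a,e_b))^{\odot2}$, with $h$ hidden neurons. By homogeneity we may assume $\|\theta\|_\infty\le1$, where $\theta=(W,V)$. We also divide the output by $h$. A *network* is therefore a function
$$
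F_\theta(a,b,c)=\frac1h\sum_{k=1}^h v_k(c)\big(q_k(a)+r_k(b)\big)^2,\qquad q_k,r_k,v_k:\mathbb Z_p\to[-1,1].
$$
Its training margin is $\gamma(\theta)=\min_i\operatorname{mar}_{F_\theta}(x_i)\le8$, and $\gamma_h^*$ is the maximum over networks of width $h$. In this normalization, Mohamadi et al. assume $8p\le h=O(p)$ and $\gamma(\theta)=\Omega(1)$.

We call the $p$ rows $a$, the $p$ columns $b$ and the $p$ classes $c$ *tokens*. The weight $w_k(u)$ of neuron $k$ at token $u$ is $q_k(a)$, $r_k(b)$ or $v_k(c)$, respectively. A *square-wave neuron* has weights
$$
s(\xi a/p+\phi),\qquad s(\xi b/p+\psi),\qquad s(\xi c/p+\phi+\psi),\tag{2.1}
$$
for some $\xi\in\mathbb Z_p\setminus\{0\}$ and $\phi,\psi\in\mathbb T$.

The next two definitions follow Mohamadi et al.

**Definition 2.1 (Equivariance).** A possibly randomized learner is *equivariant* if the following holds for all permutations $\sigma_1,\sigma_2,\sigma_3$ of $\mathbb Z_p$ and all labeled samples. Training on $((\sigma_1a_i,\sigma_2b_i),\sigma_3y_i)_i$ and evaluating at $(\sigma_1a,\sigma_2b,\sigma_3c)$ gives a score function with the same law as training on the original sample.

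**Definition 2.2 (Kernel Methods).** A *kernel method* draws a positive semidefinite kernel $K$, with values in $\mathbb R^{p\times p}$, independently of the data. It returns $F(x,\cdot)=\sum_iK(x,x_i)\lambda_i$, where the $\lambda_i\in\mathbb R^p$ may depend arbitrarily on the data.

## 3 Classification Task

### 3.1 Kernel Regime

Our first lower bound uses the way a learner combines the training labels.

**Definition 3.1.** A learner is *class-additive* if
$$
F(x,\cdot)=\sum_{y\in\mathbb Z_p}\Phi_y\big(x;\{i:y_i=y\}\big),
$$
where the $\mathbb R^p$-valued maps $\Phi_y$ depend only on the training inputs and the learner's randomness.

Every predictor that is affine in the one-hot labels is class-additive. This includes ridge and ridgeless regression with any matrix-valued kernel. It also includes square-loss gradient descent on a linearized network, at any width and any fixed time. One-versus-rest training with any loss is class-additive as well.

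**Theorem 3.2 (Kernel Lower Bound).** For $1\le n\le p^2$, every equivariant class-additive learner satisfies
$$
\mathbb E\,L_0(F)\ge1-11\,(n/p^2)^{1/3}-3p^{-1/2}.
$$

*Proof sketch.* Choose $k$ classes. Swapping two rows can give the test input any one of these labels, usually without changing the training examples in the $k$ classes. By additivity, the correct predictions among these alternatives form the unique optimum of an assignment problem. Under a random naming of the classes, only $O(\sqrt k)$ of them can do so. See Appendix A.

Other losses, including cross-entropy, can be handled when the kernel itself is symmetric. Call $K$ *invariant* if $K((a,b),(a',b'))_{cc'}$ depends only on which of $a=a'$, $b=b'$, $c=c'$ hold. The expected neural tangent kernel under i.i.d. initialization is an example.

Let $\operatorname{scs}(p)$ be the least number of entries that uniquely determine some Latin square of order $p$. Hatami and Qian (2018) proved $\operatorname{scs}(p)\ge10^{-4}p^2$ for large $p$. A preprint of Bean (2026) gives $\operatorname{scs}(p)=\lfloor p^2/4\rfloor$.

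**Proposition 3.3.** For an invariant kernel, every sample and every choice of coefficients satisfy $L_0(F)\ge(\operatorname{scs}(p)-n)/p^2$.

Some hypothesis beyond Definitions 2.1 and 2.2 is necessary.

**Proposition 3.4.** There is an equivariant kernel method that, for $n\ge p\log p$, has $L_0(F)\le4p\log p/n$ with probability $1-o(1)$ as $p\to\infty$.

Both propositions are proved in Appendix A.

### 3.2 Rich Regime

We now state the main result.

**Theorem 3.5 (Exact Generalization).** For all $\alpha,\varepsilon\in(0,1)$ there are $\eta>0$ and $p_0$ with the following property. Let $p\ge p_0$ be prime and $n\ge p^{1+\alpha}$. With probability at least $1-1/p$, every network of any width with $\gamma(\theta)\ge1-\eta$ satisfies:

1. $|\operatorname{mar}_{F_\theta}(a,b)-1|\le\varepsilon$ for all $(a,b)\in\mathbb Z_p^2$. In particular, $L_0(F_\theta)=0$.
2. There are square-wave neurons $\tilde w_1,\dots,\tilde w_h$ with $\frac1h\sum_k|w_k(u)-\tilde w_k(u)|\le\varepsilon$ for every token $u$.

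*Proof sketch.* The training margin extends to most inputs. A rearrangement inequality then forces most neurons to be close to square waves. This still leaves room for exceptional inputs and exceptional tokens.

To exclude exceptional inputs, we show that a suitable bias in the phases at a single input would raise incorrect scores along a whole plane in $\mathbb Z_p^3$, contradicting the margin. To exclude exceptional tokens, we bound the squared deviation at a token by the mean deviation of its neighbors in the training set. A spectral gap lets us iterate this inequality until it reaches the global mean. The full proof is in Appendices D and E.

Logarithmic width suffices to meet the margin hypothesis.

**Proposition 3.6.** For every sample, $\gamma_h^*\ge\frac12-C\sqrt{\log p/h}$. If $p$ is prime, then $\gamma_h^*\ge1-C\sqrt{\log p/h}-C/p$.

The constructions are in Appendix B. Thus $\gamma_h^*\to1$ in the setting of Theorem 3.5 whenever $h/\log p\to\infty$.

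**Corollary 3.7.** For every $\alpha\in(0,1)$ there are $\eta'>0$ and $C_\alpha$ such that the following holds for prime $p\ge C_\alpha$, $h\ge C_\alpha\log p$ and $n\ge p^{1+\alpha}$. With probability at least $1-1/p$, every width-$h$ network with $\gamma(\theta)\ge(1-\eta')\gamma_h^*$ has zero population error. So does every unconstrained global minimizer of the cross-entropy loss plus $\lambda\|\theta\|_\infty$, for all sufficiently small $\lambda>0$.

*Proof.* Apply Theorem 3.5 with $\varepsilon=1/2$, take $\eta'=\eta/2$, and use Proposition 3.6. For a homogeneous model that separates the data, the normalized margin of regularized global minimizers tends to the maximum as $\lambda\to0$ (Wei et al., 2019, Theorem 4.1). This gives the last claim. ∎

The polynomial oversampling in Theorem 3.5 is necessary.

**Proposition 3.8.** For every $\eta\in(0,1)$ there are $\alpha>0$ and $C_\eta$ such that the following holds for $n\le p^{1+\alpha}$ and $h\ge C_\eta\log p$. With probability $1-o(1)$ as the prime $p$ grows, some width-$h$ network has $\gamma(\theta)\ge1-\eta$ and $L_0(F_\theta)>0$.

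See Appendix B. Finally, we determine the error rate under a constant margin, for arbitrary moduli.

**Theorem 3.9 (Tight Rate).** Let $p\ge2$, $\gamma_0\in(0,8]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network of any width with $\gamma(\theta)\ge\gamma_0$ satisfies
$$
L_0(F_\theta)\le\frac{C\gamma_0^{-2}\,p\log p+\log(1/\delta)}n.
$$
Conversely, for $p\ge C$, $h\ge C\log p$ and $1\le n\le p^2$, networks of width $h$ satisfy
$$
\mathbb E\max_{\theta:\,\gamma(\theta)\ge1/7}L_0(F_\theta)\ge\frac1C\min\Big\{1,\frac{p\log p}n\Big\}.
$$

*Proof sketch.* Every network is uniformly approximated using $O(\log p)$ rank-one sign tensors, each described by $3p$ bits. For the converse, we add a second, incorrect addition rule, shifted in each column so that it avoids the training data. See Appendix C.

## 4 Additional Related Works

**Sample Complexity of Modular Addition.** Huang and Li (2025) study networks with a shared input embedding. They obtain $\tilde O(p)$ samples for constant-width sine networks and $\tilde O(hp)$ for a family of activations that includes the square. Their width-independent margin bounds have rate $\tilde O(p/\sqrt n)$ for two summands. Tian (2025) studies how many samples keep generalizing features stable as local optima. Theorem 3.5 instead controls every nearly optimal network on every input.

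**Structure of Maximum-Margin Solutions.** Gromov (2023) constructed cosine solutions. Morwani et al. (2024) proved that sinusoids maximize the $\ell_{2,3}$-normalized margin on the full table. We borrow their reduction to a single neuron by averaging over incorrect labels. Swaroop (2026) observed square waves in ReLU networks trained with AdamW, and analyzed the random square-wave construction that we adapt in Appendix B. We show that square waves are forced by the $\ell_\infty$ margin.

**Tools.** The upper bound in Theorem 3.9 uses Maurey's sampling argument, as in Schapire et al. (1998). Ghadermarzy et al. (2017) use the convex hull of sign tensors for tensor completion. The rearrangement inequality and its equality case are due to Christ and Iliopoulou (2018), building on work of Tao. We transfer them to $\mathbb Z_p$ through a Fourier limit in the style of Szegedy (2018).

## 5 Conclusion

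For prime $p$ and $p^{1+\alpha}\le n=o(p^2)$, equivariant kernel regression misclassifies almost the whole addition table, while every network of nearly maximal margin classifies all of it correctly.

**Future Work.** We do not prove that gradient descent reaches a nearly maximal margin. Our compactness argument gives no explicit values for $\eta$ and $p_0$. Proposition 3.8 leaves open whether *exact* maximizers have zero error from $p\operatorname{polylog}p$ samples. Multiclass cross-entropy training with a non-invariant random kernel is not covered by our lower bounds.

## References

- R. Bean (2026). A counting proof for the smallest critical set in a Latin square. arXiv:2610.18199.
- M. Christ and M. Iliopoulou (2018). Inequalities of Riesz–Sobolev type for compact connected Abelian groups. arXiv:1808.08368.
- N. Ghadermarzy, Y. Plan and Ö. Yılmaz (2017). Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.
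- A. Gromov (2023). Grokking modular arithmetic. arXiv:2301.02679.
- H. Hatami and Y. Qian (2018). Teaching dimension, VC dimension, and critical sets in Latin squares. *Journal of Combinatorics*. arXiv:1606.00032.
- T. Huang and Z. Li (2025). Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443.
- T. Kumar, B. Bordelon, S. Gershman and C. Pehlevan (2024). Grokking as the transition from lazy to rich training dynamics. *ICLR*.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee and W. Hu (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
- M. A. Mohamadi, Z. Li, L. Wu and D. J. Sutherland (2024). Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade (2024). Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*.
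- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee (1998). Boosting the margin. *Annals of Statistics*.
- A. Swaroop (2026). Latent algorithmic structure precedes grokking. arXiv:2603.23784.
- B. Szegedy (2018). Limits of functions on groups. *Transactions of the AMS*.
- Y. Tian (2025). Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- C. Wei, J. Lee, Q. Liu and T. Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.

## Appendix A. Classification Error of Kernel Methods

**Proof of Theorem 3.2.** By equivariance, the expected accuracy is unchanged if the target is $\sigma_3(\sigma_1(a)+\sigma_2(b))$, for independent uniform permutations $\sigma_1,\sigma_2,\sigma_3$. Independently, draw a uniform test input $x_0=(a_0,b_0)$ and a uniform $k$-element set $J\subseteq\mathbb Z_p$.

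For $j\in J$, let $a^j$ be the row with $\sigma_1(a^j)+\sigma_2(b_0)=j$. *Experiment $j$* exchanges the values of $\sigma_1$ at $a_0$ and $a^j$, keeping the inputs and the learner's randomness fixed. Its test label is $\sigma_3(j)$. For uniform $j\in J$, the row $a^j$ is uniform and independent of the permutations and inputs. The modified permutations are therefore still uniform and independent of the inputs. So the expected accuracy equals the expected fraction of the $k$ experiments that classify $x_0$ correctly.

Let $I_t=\{i:\sigma_1(a_i)+\sigma_2(b_i)=t\}$. Call $j$ *quiet* if its exchange leaves $I_t$ unchanged for every $t\in J$. This can fail only if a training input lies in row $a_0$ or $a^j$ and has sum in $J$ before or after the exchange. There are at most $4k$ such cells. Hence the expected fraction of experiments that are not quiet is at most $4kn/p^2$.

Condition on everything except the uniform bijection $\pi=\sigma_3|_J$ from $J$ onto the set $\sigma_3(J)$. This determines which experiments are quiet. In a quiet experiment, the score vector at $x_0$ is
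$$
B^j+Z(\pi),\qquad Z(\pi)=\sum_{t\in J}\Phi_{\pi(t)}(x_0;I_t).
$$
Here $B^j$ collects the labels outside $\sigma_3(J)$ and does not depend on $\pi$.

Suppose every experiment in a quiet set $R$ succeeds. For any bijection $\pi':R\to\pi(R)$ other than $\pi|_R$, summing the score comparisons cancels $Z(\pi)$ and gives
$$
\sum_{j\in R}B^j_{\pi(j)}>\sum_{j\in R}B^j_{\pi'(j)}.
$$
Given $\pi(R)$, at most one bijection has this property. The event thus has probability at most $1/|R|!$. If $Y$ counts the quiet successes, then
$$
\mathbb E\,2^Y\le\sum_r\binom kr\frac1{r!}\le\sum_r\frac{k^r}{(r!)^2}\le e^{2\sqrt k}.
$$
Jensen's inequality gives $\mathbb EY\le3\sqrt k$. The expected accuracy is at most $3/\sqrt k+4kn/p^2$. Take $k=\min\{p,\lceil(p^2/n)^{2/3}\rceil\}$. ∎

**Proof of Proposition 3.3.** If $(a,b)$ is not a training input, then $a=a_i$ and $b=b_i$ never hold together. Hence there are fixed matrices $K_0,K_1,K_2$ with
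$$
K((a,b),x_i)=K_0+\mathbf 1[a=a_i]K_1+\mathbf 1[b=b_i]K_2.
$$
Off the training set, therefore, $F(a,b,c)=f(a,c)+g(b,c)$ for some functions $f,g$.

Let $P$ consist of the training inputs and the misclassified inputs. Let $Q$ be a Latin square that agrees with addition on $P$. The sum
$$
\sum_{a,b}\big[f(a,Q(a,b))+g(b,Q(a,b))\big]
$$
has the same value for all Latin squares. Wherever $Q(a,b)\ne a+b$, its summand is strictly smaller than the summand for addition. So $Q$ is the addition table, and $\operatorname{scs}(p)\le|P|\le n+p^2L_0(F)$. ∎

**Proof of Proposition 3.4.** Draw independent uniform $t_x\in[1,2]$ for all inputs $x$, and let
$$
K(x,x')=\frac{I_p}{t_x+t_{x'}}=I_p\int_0^\infty e^{-zt_x}e^{-zt_{x'}}\,dz.
$$
Choose a table $Q$ uniformly among those of the form $\sigma_3(\sigma_1(a)+\sigma_2(b))$ that fit the sample. Let $S$ be the set of distinct training inputs. If no table fits or $|S|\le2p$, return zero. Otherwise return
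$$
F(x,c)=-\frac{\prod_{x':\,Q(x')=c}(t_x-t_{x'})^2}{\prod_{x'\in S}(t_x+t_{x'})}.
$$
The numerator has degree $2p<|S|$ in $t_x$, so partial fractions put $F$ in the form of Definition 2.2. Almost surely, $F(x,c)$ is zero for $c=Q(x)$ and negative otherwise. The method is equivariant because the $t_x$ are exchangeable.

We have $\Pr[|S|\le2p]\le p^{4p}(2/p)^n=o(1)$. The probability that some candidate table with error above $4p\log p/n$ fits the sample is at most $(p!)^3p^{-4p}=o(1)$. ∎

## Appendix B. Construction of Networks with Large Margin

Define
$$
T(x)=\int_{\mathbb T}s(y)s(x+y)\,dy=1-4\|x\|,\qquad \kappa(z)=2\int_{\mathbb T}s(x)T(x+z)\,dx.
$$
Then $sT=|T|$. The function $\kappa$ is even and $8$-Lipschitz, has mean zero, and satisfies $\kappa(0)=1$ and $\kappa(1/2)=-1$.

**Lemma B.1.** At every width $h$, the following networks exist.

1. For any $p\ge2$, a network uniformly within $C\sqrt{\log p/h}$ of $\frac12\mathbf 1[c=a+b]$.
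2. For prime $p$ and any $g_1,g_2:\mathbb Z_p\to\mathbb T$, a network uniformly within $C\sqrt{\log p/h}+8/p$ of $\kappa(g_1(a)+g_2(b))\,\mathbf 1[c=a+b]$.

*Proof.* Draw the neurons independently as in (2.1), with $\phi,\psi$ uniform and $\xi$ uniform in all of $\mathbb Z_p$. For part 1, replace $s$ by $\cos(2\pi\,\cdot)$. For part 2, add $g_1(a)$ and $g_2(b)$ to the row and column phases.

The three phases are pairwise independent and uniform, so the terms $vq^2$ and $vr^2$ have mean zero. Put $t=c-a-b$. Given $\xi$, the mean of $2vqr$ is $\frac12\cos(2\pi\xi t/p)$ in part 1, and $\kappa(\xi t/p-g_1(a)-g_2(b))$ in part 2. The first expression averages to $\frac12\mathbf 1[t=0]$. For $t\ne0$, the second averages to a Riemann sum for $\int\kappa=0$, of magnitude at most $8/p$. Hoeffding's inequality and a union bound over the $p^3$ triples finish the proof. ∎

Proposition 3.6 follows by taking $g_1=g_2=0$.

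**Proof of Proposition 3.8.** Let $L=\lceil8/\eta\rceil$ and $\alpha=1/(2L)$. View the training inputs as edges between rows and columns. For $\ell<L$, the expected number of paths of length $\ell$ from row $0$ to column $0$ is at most $p^{\ell-1}(n/p^2)^\ell\le p^{-1/2}$. With probability $1-o(1)$, these two vertices are therefore at distance at least $L$.

Let $\rho(u)=\min\{\operatorname{dist}(u,\text{row }0),L\}/(2L)$. Apply Lemma B.1(2) with $g_1=\rho$ on rows and $g_2=-\rho$ on columns. For large $p$ and $C_\eta$, the approximation error is at most $\eta/4$. Every training input has $|g_1(a)+g_2(b)|\le1/(2L)$, and hence margin at least $1-4/L-\eta/2\ge1-\eta$. At $(0,0)$, the correct score is within $\eta/4$ of $-1$, while all other scores are within $\eta/4$ of $0$. ∎

## Appendix C. Tight Margin-Based Generalization Bound

**Lemma C.1.** Fix $\tau\in(0,8]$. With probability at least $1-\delta$, every network satisfies
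$$
\Pr_{a,b}\big[\operatorname{mar}_{F_\theta}(a,b)<\gamma(\theta)-\tau\big]\le\frac{C\tau^{-2}p\log p+\log(1/\delta)}n.
$$

*Proof.* Expanding the square writes $F_\theta/4$ as a convex combination of products $f_1(a)f_2(b)f_3(c)$ with $|f_j|\le1$. It is therefore a convex combination of the at most $2^{3p}$ such products with $\pm1$-valued factors.

Sample $M=\lceil512\tau^{-2}\log(4p^3)\rceil$ products from this combination, and let $G$ be four times their average. By Hoeffding's inequality, $\|G-F_\theta\|_\infty\le\tau/4$ with positive probability. For such a $G$, the set
$$
\{x:\operatorname{mar}_G(x)<\gamma(\theta)-\tau/2\}
$$
contains no training input, and contains every input counted in the lemma.

There are at most $2^{3pM}$ possible functions $G$, and each margin function has at most $p^2+1$ sublevel sets. A fixed set of density at least $z$ avoids the sample with probability at most $e^{-nz}$. A union bound completes the proof. ∎

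**Proof of Theorem 3.9.** The upper bound is Lemma C.1 with $\tau=\gamma_0/2$.

For the lower bound, set
$$
d_0=\max\{2n/p,\log p\},\qquad m=\Big\lfloor\frac{p\log p}{40d_0}\Big\rfloor.
$$
For large $p$, we have $p\log p/(80d_0)\le m\le p/40$. Let $X$ be the set of values of $m$ independent uniform elements of $\mathbb Z_p$. Counting collisions gives $\Pr[|X|<m/2]\le m/p\le1/40$.

Fix a column $b$. Let $d_b$ be its number of samples and $N_b$ their set of rows. By Markov's inequality, $d_b\le d_0$ with probability at least $1/2$. Given any such value of $d_b$, we claim that
$$
U_b=\mathbb Z_p\setminus(X-N_b)
$$
has at least two elements with probability at least $17/20$.

This is clear if $d_b=0$. Otherwise let $k=\min\{m,d_b\}\le\sqrt{p\log p}$. The sets $X$ and $N_b$ come from two independent lists of uniform elements. Condition on the shorter list and reveal the longer one element by element. Starting from $U=\mathbb Z_p$, each step removes at most $k$ points, and removes an expected fraction at most $k/p$ of $U$.

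In a step that starts with $|U|\ge4k$, the drop in $\log|U|$ is at most twice the fraction removed. The total drop over such steps has mean at most $2md_b/p\le(\log p)/20$. Reaching $|U|<4k$ requires a drop of at least $\log(p/4k)\ge(\log p)/3$. Markov's inequality proves the claim.

Choose $t_b\in U_b\setminus\{b\}$ when possible, and let $t_b=b$ otherwise. Take two networks from Lemma B.1(1), of widths $\lfloor h/3\rfloor$ and $h-\lfloor h/3\rfloor$. In the second, replace $r_k(b)$ by $r_k(t_b)$ and multiply $v_k$ by $\mathbf 1_X$. Their union is uniformly within $1/100$ of
$$
\tfrac16\mathbf 1[c=a+b]+\tfrac13\mathbf 1[c=a+t_b]\,\mathbf 1[c\in X].
$$
On a training input, the second term either vanishes or favors the correct class. The margin is thus at least $1/6-1/50>1/7$. Each column with $t_b\ne b$ contains $|X|$ misclassified inputs.

For each column, $t_b\ne b$ and $|X|\ge m/2$ hold together with probability at least $\frac12(\frac{17}{20}-\frac1{40})>\frac25$. The expected error is at least $m/(5p)\ge\log p/(400d_0)$, as required. ∎

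## Appendix D. Nearly Optimal Neurons Are Square Waves

For functions on a compact abelian group, define
$$
\Lambda(q,r,v)=2\big(\mathbb E_{a,b}\,q(a)r(b)v(a+b)-\bar q\,\bar r\,\bar v\big)=2\sum_{\xi\ne0}\hat q(\xi)\hat r(\xi)\overline{\hat v(\xi)}.
$$

**Theorem D.1 (Christ and Iliopoulou, 2018, Theorems 1.2 and 1.3).** Let $A_1,A_2,A_3$ be measurable subsets of a compact connected abelian group, with normalized Haar measures $m_1,m_2,m_3\in(0,1)$. Suppose that $m_1+m_2+m_3<2$ and that each $m_i$ is at most the sum of the other two. Then
$$
\int_{A_3}\mathbf 1_{A_1}*\mathbf 1_{A_2}\le\tfrac12(m_1m_2+m_2m_3+m_3m_1)-\tfrac14(m_1^2+m_2^2+m_3^2).
$$
If equality holds, then, up to null sets, the $A_i$ are preimages of arcs under one continuous homomorphism to $\mathbb T$. The center of the third arc is the sum of the other two centers.

**Lemma D.2.** On a compact connected abelian group, measurable functions $q,r,v$ with values in $[-1,1]$ satisfy $\Lambda(q,r,v)\le1$. Equality implies that, almost everywhere,
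$$
q=s(\xi(\cdot)+\phi),\qquad r=s(\xi(\cdot)+\psi),\qquad v=s(\xi(\cdot)+\phi+\psi)
$$
for a nonzero continuous homomorphism $\xi$ to $\mathbb T$.

*Proof.* First suppose the functions are $2\cdot\mathbf 1_{A_i}-1$. Then $\Lambda=16(I-m_1m_2m_3)$, where $I$ is the integral in Theorem D.1.

If $m_3\ge m_1+m_2$, the bound $I\le m_1m_2$ gives $\Lambda\le16m_1m_2(1-m_3)\le16/27$. The same holds with the indices permuted. If $m_1+m_2+m_3\ge2$, negating $q$ and $r$ reduces to this case. In all remaining cases Theorem D.1 applies. Substituting $z_i=2m_i-1$ gives
$$
\Lambda\le1-\sum_iz_i^2-2z_1z_2z_3\le1-\tfrac13\sum_iz_i^2.
$$
Thus $\Lambda=1$ forces $m_i=1/2$ for all $i$ and equality in Theorem D.1, which gives the stated form.

In general, $q$ is the average of $2\cdot\mathbf 1[q>t]-1$ over $t\in(-1,1)$, and likewise for $r$ and $v$. Trilinearity gives $\Lambda\le1$. Equality forces almost every level set to have measure $1/2$, so the three functions are $\pm1$-valued almost everywhere. ∎

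**Lemma D.3.** For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large primes $p$ and all $q,r,v:\mathbb Z_p\to[-1,1]$. We have $\Lambda(q,r,v)\le1+\varepsilon$. If $\Lambda(q,r,v)\ge1-\eta$, then each of $q,r,v$ is within $\varepsilon$, in mean absolute value, of the corresponding weights of one square-wave neuron.

*Proof.* Otherwise there are counterexamples $(q_j,r_j,v_j)$ with $p_j\to\infty$ and $\liminf\Lambda(q_j,r_j,v_j)\ge1$. Take all limits along a nonprincipal ultrafilter. The ultraproduct of the frequency groups $\mathbb Z_{p_j}$ is torsion-free, since the $p_j$ are primes tending to infinity.

For $\xi=(\xi_j)$ in the ultraproduct, put $\hat q(\xi)=\lim\hat q_j(\xi_j)$, and define $\hat r,\hat v$ in the same way. By Parseval, each has $\ell_2$ norm at most one. Their supports generate a countable torsion-free group $\Gamma$, whose dual is compact and connected. Let $q,r,v$ be the $L^2$ functions on this dual with these Fourier coefficients.

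Given a trigonometric polynomial $P$ with frequencies in $\Gamma$, let $P_j$ be obtained by replacing each $\xi$ with $\xi_j$. Then
$$
\int(1\pm q)|P|^2=\lim\mathbb E\,(1\pm q_j)|P_j|^2\ge0.
$$
Hence $q$ takes values in $[-1,1]$ almost everywhere, as do $r$ and $v$.

For $\tau>0$, at most $\tau^{-2}$ frequencies have $|\hat q_j|>\tau$. They define a finite subset of the ultraproduct, outside which $|\hat q|\le\tau$. By Cauchy–Schwarz, all other frequencies contribute at most $2\tau$ to $\Lambda$ in absolute value, both at stage $j$ and in the limit. Therefore $\Lambda(q_j,r_j,v_j)\to\Lambda(q,r,v)$.

By Lemma D.2, this limit equals $1$, and $q,r,v$ have the form stated there for some nonzero $\xi=(\xi_j)\in\Gamma$. Write $\omega_j(a)=\xi_ja/p_j+\phi$. Convergence of the coefficient at $\xi$ gives $\mathbb E\,q_j\cos(2\pi\omega_j)\to2/\pi$. Also $\mathbb E|\cos(2\pi\omega_j)|\to2/\pi$. Subtracting,
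$$
\mathbb E\,|\cos(2\pi\omega_j)|\,|q_j-s(\omega_j)|\to0.
$$
Since $\omega_j$ is uniform on a grid of mesh $1/p_j$, it follows that $\mathbb E|q_j-s(\omega_j)|\to0$. The same argument applies to $r_j$ and $v_j$. This contradicts the choice of the sequence. ∎

## Appendix E. Exact Generalization

We now prove Theorem 3.5.

### E.1 Regular samples

Put $d=n/p\ge p^\alpha$ and $\tau=p^{-\alpha/4}$. An input $(a,b)$ *contains* row $a$, column $b$ and class $a+b$. For a token $u$ and a function $g$ on inputs, let $\mathbb E_ug$ be the mean of $g$ over the $p$ inputs containing $u$. Its empirical counterpart is
$$
\hat{\mathbb E}_ug=\frac1d\sum_{i:\,x_i\text{ contains }u}g(x_i).
$$
Let $B_i$ be the $3p\times3p$ adjacency matrix of the triangle on the tokens of $x_i$. Set $A=d^{-1}\sum_iB_i$ and $\bar A=\mathbb EA$. The entries of $\bar A$ are $0$ or $1/p$.

Call the sample *regular* if it has the following properties.

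- **(R1)** Every network has margin at least $\gamma(\theta)-\tau$ on all but a fraction $\tau$ of the inputs.
- **(R2)** We have $|\hat{\mathbb E}_ug-\mathbb E_ug|\le\tau$ for every token $u$ and every product $g$ of a subset of the three waves (2.1), evaluated at $c=a+b$. The empty product is included.
- **(R3)** We have $\|A-\bar A\|_{\mathrm{op}}\le\tau$.

For large $p$, Lemma C.1 gives (R1) with probability at least $1-p^{-2}$.

At a fixed frequency, a wave takes at most $4p$ forms as its phase varies. So (R2) involves $O(p^5)$ pairs $(u,g)$. Each sum $d\,\hat{\mathbb E}_ug$ has bounded terms and variance at most $d$. By Bernstein's inequality, (R2) fails with probability $O(p^5e^{-\tau^2d/C})$.

Finally, $\|B_i\|_{\mathrm{op}}=2$ and $\mathbb EB_i^2\preceq(4/p)I$. By the matrix Bernstein inequality (Tropp, 2012), (R3) fails with probability at most $6pe^{-\tau^2d/C}$.

Thus the sample is regular with probability at least $1-1/p$ for large $p$. By (R2) with $g=1$, every token occurs in a regular sample, and the row sums of $A$ are at most $3$.

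### E.2 Networks trained on regular samples

Consider any sequence of primes $p\to\infty$, regular samples, and networks $F=F_\theta$ with $\gamma(\theta)\ge1-o(1)$. We prove both conclusions of Theorem 3.5 with $o(1)$ in place of $\varepsilon$. This suffices, since a failure of the theorem would give such a sequence violating a conclusion for a fixed $\varepsilon$.

We write $\mathbb E_k$ for the average over neurons. Error terms are uniform over tokens and elements of $\mathbb Z_p$.

**Step 1: Approximation on average.** By (R1), $\mathbb E_{a,b}\operatorname{mar}_F\ge1-o(1)$. The sum $a+b$ is independent of $a$ and of $b$ separately, so the square terms cancel in the identity
$$
\mathbb E_k\Lambda(q_k,r_k,v_k)=\mathbb E_{a,b}\big[F(a,b,a+b)-\mathbb E_cF(a,b,c)\big].
$$
The right side is at least $(1-1/p)\mathbb E_{a,b}\operatorname{mar}_F\ge1-o(1)$. By Lemma D.3, every neuron has $\Lambda\le1+o(1)$. Both sides therefore tend to $1$, and all but an $o(1)$ fraction of the neurons have $\Lambda\ge1-o(1)$.

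Choose for each neuron a closest square-wave neuron $(\tilde q_k,\tilde r_k,\tilde v_k)$, with parameters $\xi_k\ne0,\phi_k,\psi_k$. Let $\omega_k(u)$ be its phase at token $u$, that is, the argument of $s$ in (2.1). Define
$$
D(u)=\mathbb E_k|w_k(u)-s(\omega_k(u))|\in[0,2].
$$
Lemma D.3 gives $\sum_uD(u)=o(p)$. Also define
$$
G(a,b,c)=2\,\mathbb E_k\,\tilde q_k(a)\tilde r_k(b)\tilde v_k(c),\qquad\beta(c)=2\,\mathbb E_kv_k(c).
$$
Since $(\tilde q+\tilde r)^2=2+2\tilde q\tilde r$,
$$
|F(a,b,c)-G(a,b,c)-\beta(c)|\le4\big(D(a)+D(b)+D(c)\big).\tag{E.1}
$$
Each wave has mean $O(1/p)$, so $\mathbb E_k|\bar v_k|=o(1)$. Consequently,
$$
\bar\beta=o(1),\qquad\max_{a,b}|\mathbb E_cF(a,b,c)|=o(1),\qquad\mathbb E_{a,b}F(a,b,a+b)=1+o(1).\tag{E.2}
$$

**Step 2: Incorrect affine rules.** Let $\ell(a,b)=\lambda a+\lambda'b+t$ be any affine map other than $a+b$. It agrees with $a+b$ on at most $p$ inputs. On all other inputs,
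$$
F(a,b,\ell(a,b))\le F(a,b,a+b)-\operatorname{mar}_F(a,b).
$$
Averaging gives $\mathbb E_{a,b}F(a,b,\ell(a,b))\le o(1)$. If $\ell$ is nonconstant, its value is uniform, and (E.1) and (E.2) give
$$
\mathbb E_{a,b}\,G(a,b,\ell(a,b))\le o(1).\tag{E.3}
$$
If $\ell\equiv c$, replace only $q_k$ and $r_k$ by their waves. This shows $\mathbb E_{a,b}F(a,b,c)=\beta(c)+o(1)$, and hence
$$
\max_c\beta(c)\le o(1).\tag{E.4}
$$

**Step 3: Even harmonics of the phases vanish.** For $z\in\mathbb Z_p$ and integers $m,m'$, put
$$
\mu(z,m,m')=\mathbb E_k\cos2\pi(\xi_kz/p+m\phi_k+m'\psi_k).
$$
We claim that
$$
\max_z|\mu(z,m,m')|=o(1)\quad\text{for each fixed pair of even integers }(m,m')\ne(0,0).\tag{E.5}
$$

The square wave has $\hat s(0)=0$ and $\hat s(t)=2\chi(t)/(\pi t)$, where $\chi(t)=\sin(\pi t/2)$ is completely multiplicative on the integers. Let $s_N$ be its $N$th Fejér mean. Then $|s_N|\le1$, $|\hat s_N|\le|\hat s|$ and $\|s-s_N\|_1\to0$.

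Fix an odd integer $l$ coprime to $\gcd(m,m')$, and put $i=m-l$ and $j=m'-l$. The integers $i,j,l$ are odd and have greatest common divisor $1$. For large $p$, the plane
$$
\Pi_z=\{(a,b,c):ia+jb+lc=z\}
$$
is the graph of a nonconstant affine map other than $a+b$. Thus (E.3) applies to it.

To compute the mean of $G$ on $\Pi_z$, replace $s$ by $s_N$. Each coordinate is uniform on the plane, so the error is at most $6\|s-s_N\|_1+o(1)$. Now expand the product of the three trigonometric polynomials. A triple of harmonics survives averaging only if it is proportional to $(i,j,l)$ modulo $p$. For fixed $N$ and large $p$, the corresponding $2\times2$ minors then vanish over $\mathbb Z$. The triple therefore equals $t(i,j,l)$ for an integer $t$, and its phase on $\Pi_z$ is $t(\xi_kz/p+m\phi_k+m'\psi_k)$.

The surviving coefficients are $O(|t|^{-3})$, uniformly in $N$. Letting $p\to\infty$ and then $N\to\infty$ yields
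$$
\mathbb E_{\Pi_z}G=4\,\hat s(i)\hat s(j)\hat s(l)\,R(z)+o(1),\qquad R(z)=\sum_{t\ge1}\frac{\chi(t)}{t^3}\,\mu(tz,tm,tm').
$$
The series $R(z)$ does not depend on $l$.

Take $l=l_0-1$ and $l=l_0+1$, where $l_0>|m|+|m'|+1$ is a multiple of the even number $\gcd(m,m')$. Between these choices, each of $i,j,l$ changes by $2$ and keeps its sign. Each of $\hat s(i),\hat s(j),\hat s(l)$ therefore changes sign, and so does their product. Applying (E.3) to both choices gives $\max_z|R(z)|=o(1)$.

Let $M\le1$ be the supremum of $\limsup_p\max_z|\mu(z,m,m')|$ over all nonzero even pairs. Isolating the term $t=1$ in $R$ gives
$$
M\le M\sum_{t\ge3}t^{-3}\le M/8.
$$
Hence $M=0$, proving (E.5).

**Step 4: The approximating network has no exceptional inputs.** Apply (E.5) with the pairs $(m,0)$, $(0,m)$ and $(m,m)$. For each fixed even $m\ne0$, it gives $\mathbb E_k\cos(2\pi m\,\omega_k(u))=o(1)$ at every token.

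A Riemann integrable function $\varphi$ that is even and $\frac12$-periodic can be bounded above and below by cosine polynomials with even frequencies and arbitrarily close integrals. Therefore
$$
\max_u\Big|\mathbb E_k\varphi(\omega_k(u))-\int\varphi\Big|=o(1).\tag{E.6}
$$

Taking $\varphi=|s-s_N|$ shows that replacing $s$ by $s_N$ changes *each individual value* of $G$ by at most $6\|s-s_N\|_1+o(1)$. The resulting value is
$$
2\sum_{i,j,l\text{ odd}}\hat s_N(i)\hat s_N(j)\hat s_N(l)\,\mu(ia+jb+lc,\ i+l,\ j+l).
$$
By (E.5), every term is $o(1)$ unless $i=j=-l$. The remaining terms depend only on $c-a-b$. Let $N\to\infty$ after $p\to\infty$, and define $H(t)=\mathbb E_{a,b}G(a,b,a+b+t)$. We obtain
$$
G(a,b,c)=H(c-a-b)+o(1),\qquad H(0)=1+o(1),\qquad\max_{t\ne0}H(t)\le o(1).\tag{E.7}
$$
The last two statements follow from (E.1)–(E.3).

**Step 5: A local inequality.** By (E.2), every training input satisfies
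$$
F(a,b,a+b)\ge\mathbb E_cF(a,b,c)+(1-1/p)\gamma(\theta)\ge1-o(1).
$$
Apply $\hat{\mathbb E}_u$ to this inequality. Keep the weights at $u$, and replace the weights at the other two tokens of each input by their waves. The error is at most $4(AD)(u)$.

If $u$ is a row $a$, the contribution of neuron $k$ becomes
$$
(q_k(a)^2+1)\,\tilde v_k(a+b)+2q_k(a)\,\tilde r_k(b)\,\tilde v_k(a+b).
$$
By (R2) and a Riemann sum, its empirical mean is $2q_k(a)T(\omega_k(a))+o(1)$, uniformly in $k$. Columns are symmetric.

If $u$ is a class $c$, the contribution becomes $2v_k(c)+2v_k(c)\tilde q_k(a)\tilde r_k(b)$. Its empirical mean is $2v_k(c)+2v_k(c)T(\omega_k(c))+o(1)$. The first term averages over $k$ to $\beta(c)$, which is at most $o(1)$ by (E.4).

In all three cases,
$$
1-o(1)\le2\,\mathbb E_k\,w_k(u)T(\omega_k(u))+4(AD)(u).
$$
For $|w|\le1$, we have $wT=|T|-|T|\,|w-s|$. Also $2\,\mathbb E_k|T(\omega_k(u))|=1+o(1)$ by (E.6). Hence
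$$
\mathbb E_k\,|T(\omega_k(u))|\,\big|w_k(u)-s(\omega_k(u))\big|\le2(AD)(u)+o(1).\tag{E.8}
$$

For $\rho\in[0,1]$,
$$
|T|\,|w-s|\ge\rho|w-s|-2(\rho-|T|)_+,\qquad\int(\rho-|T|)_+=\rho^2/2.
$$
By (E.6), the left side of (E.8) is at least $\rho D(u)-\rho^2-o(1)$. The error is uniform in $\rho$, since $(\rho-|T|)_+$ is Lipschitz in $\rho$. Taking $\rho=D(u)/2$ gives
$$
D(u)^2\le8(AD)(u)+o(1)\quad\text{for every token }u.\tag{E.9}
$$

**Step 6: There are no exceptional tokens.** Let $L=\lceil2/\alpha\rceil$ and $\Delta=A-\bar A$. Then
$$
A^L=\Delta^L+\sum_{j=0}^{L-1}A^j\bar A\,\Delta^{L-1-j}.
$$
By (R3), $\|\Delta\|_{\mathrm{op}}^L\le p^{-1/2}$. For any vector $g$, we have $\|\bar Ag\|_\infty\le\sqrt{3/p}\,\|g\|_2$ and $\|Ag\|_\infty\le3\|g\|_\infty$. Step 1 gives $\|D\|_2=o(\sqrt p)$. Therefore
$$
\|A^LD\|_\infty=O_\alpha\big(p^{-1/2}\|D\|_2\big)=o(1).
$$
Since $A$ has nonnegative entries, Cauchy–Schwarz and (E.9) give, entrywise for $0\le j<L$,
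$$
(A^jD)^2\le3^jA^j(D^2)\le8\cdot3^jA^{j+1}D+o(1).
$$
As $L$ is fixed, downward induction on $j$ yields $\|D\|_\infty=o(1)$. This is the second conclusion of the theorem.

Now (E.1) and (E.7) give, uniformly over all triples,
$$
F(a,b,c)=H(c-a-b)+\beta(c)+o(1).
$$
Every class occurs on a training input, where its score is at least $1-o(1)$. Thus $\beta(c)\ge-o(1)$, and (E.4) gives $\|\beta\|_\infty=o(1)$.

At every input, the correct score is therefore $1+o(1)$ and every incorrect score is at most $o(1)$. By (E.2), the largest incorrect score is also at least $-o(1)$. Hence $\max_{a,b}|\operatorname{mar}_F(a,b)-1|=o(1)$, which is the first conclusion. ∎
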